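# Optimization on Unknown Graphs via Spectral Approximation from Uniformly Random Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization on a graph relies on a kernel built from the graph Laplacian $L$, but the graph may be accessible only through queries to rows or entries of its adjacency matrix. We ask how many queries it takes to do as well as a learner who knows the graph. We answer this up to logarithmic factors for the regularized Laplacian kernel $(L+\lambda I)^{-1}$ on arbitrary $n$-node graphs with weights in $[0,1]$.

The main result is a sampling theorem. If every edge has leverage at most $\rho$, then $\tilde O(n\sqrt\rho)$ uniformly random rows determine $L+\lambda I$ spectrally to any fixed relative accuracy. Without the leverage condition, the same sample gives a spectral lower bound that is accurate on a subspace of controlled codimension.

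As a consequence, suppose that the minimax simple regret on the unit ball of the kernel is $\varepsilon$ when the graph is known and $T$ exact evaluations are allowed. Then a learner who does not know the graph attains regret $O(\varepsilon)$ with $12T$ evaluations and either $\tilde O(n\varepsilon)$ uniform rows or $\tilde O(n^2\varepsilon^2)$ uniform entries. For small $\lambda$, both rates are optimal in the worst case, even among adaptive query rules, unless the learner spends $\Omega(n\varepsilon^2)$ evaluations.

## 1 Introduction

An expensive function on the nodes of a large graph can be optimized with few evaluations when it varies slowly along edges. Kernel methods exploit this through the Laplacian (Smola and Kondor, 2003; Valko et al., 2014). In protein networks, social networks and similarity graphs, the edges are themselves costly to measure, so the kernel has to be learned as well.

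Hong et al. (2025) formalized this problem with two kinds of structural query. A *row query* returns all weights at one node, and a *pair query* returns one weight. They fit a rank-$d$ surrogate and show that $d+1$ rows identify a graph of that class in general position. For other graphs, their regret bound contains score errors, measured against a reference surrogate, that are not bounded in terms of the query budget. Their experiments also found no consistent gain from targeted row rules over a mostly uniform one.

This leaves two basic questions. How much of an *arbitrary* graph must be seen to compete with a learner who sees all of it? Can a carefully chosen set of rows do much better than a random one?

We answer both for the regularized Laplacian kernel, with no assumption on rank, degrees, clusters or spectral gap. Up to logarithmic factors, the fraction of rows needed in the worst case equals the regret $\varepsilon$ attainable with the full graph, and uniformly random rows achieve this.

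The answer rests on a vertex-sampling counterpart of a classical fact. When all edge leverages are at most $\rho$, a random $\tilde O(\rho)$ fraction of the edges approximates the Laplacian (Spielman and Srivastava, 2011). We show that a random $\tilde O(\sqrt\rho)$ fraction of the neighborhoods does so too, although the natural estimator fails even on the complete graph.

The contributions are the following.

- **Spectral approximation from uniform rows.** When all leverages are at most $\rho$, $\tilde O(n\sqrt\rho)$ uniform rows determine the kernel. On every other graph they give a conservative kernel that is accurate up to a term of controlled rank (Theorem 1).
- **Competing with the full graph.** On every graph, $\tilde O(n\varepsilon)$ rows or $\tilde O(n^2\varepsilon^2)$ pairs suffice to match the full-graph minimax regret $\varepsilon$, up to constant factors in regret and evaluations. The learner need not know $\varepsilon$ (Theorem 2). Under noise, the information gain is preserved up to a logarithmic factor (Corollary 2).
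- **A matching lower bound.** For small $\lambda$, every adaptive learner that attains regret $O(\varepsilon)$ on a certain family of graphs needs $\Omega(n\varepsilon)$ rows, $\Omega(n^2\varepsilon^2)$ pairs or $\Omega(n\varepsilon^2)$ evaluations. Two evaluations suffice when the graph is known (Theorem 3).

## 2 Related Work

**Optimization on graphs.** Spectral bandits (Valko et al., 2014) and optimal recovery of graph signals (Foucart et al., 2023) use Laplacian smoothness on a known graph. Wan et al. (2023) explore an unknown graph locally. Our query model is that of Hong et al. (2025). We compare with the kernel of the true combinatorial Laplacian, whereas they use a normalized, low-rank kernel, so our results do not analyze their algorithm.

**Spectral sparsification.** Sampling by effective resistance is due to Spielman and Srivastava (2011), and Calandriello et al. (2018) adapt it to $L+\lambda I$. Both read the whole graph. Lee (2014) obtains an approximation with additive error in sublinear time from degree and neighbor queries. He et al. (2025) study uniform edge sampling on clustered graphs.

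Our outer loop combines two known ideas. One is to lower a regularizer geometrically (Li et al., 2013; Kapralov et al., 2014). The other is to downweight terms of high leverage (Cohen et al., 2015). The pair-query part of Theorem 1 is an adaptation of these methods. The "rows" in that literature are rows of the incidence matrix, that is, single edges.

**Neighborhood and column queries.** Tětek and Thorup (2022) study edge sampling and counting with full-neighborhood queries. Square-root barriers caused by a small hidden dense subgraph appear there and in Goldreich and Ron (2008), and our lower bound uses the same device. Sampled columns give *additive* matrix approximations (Frieze et al., 2004), also for indefinite matrices (Bhattacharjee et al., 2026), and we use an argument of this type in one step. Additive error does not control the small eigenvalues of $L$, which dominate the kernel. We know of no earlier multiplicative guarantee from $o(n)$ rows under a leverage condition alone.

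## 3 Problem Statement

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Let $A\in[0,1]^{n\times n}$ be an unknown symmetric matrix with zero diagonal and Laplacian $L$. Fix a known $\lambda\in(0,1]$, and put $M=L+\lambda I$ and $K=M^{-1}$. For a symmetric matrix $B$ write $B(y)=y^\top By$, so that

$$M(y)=\sum_{u<v}A_{uv}(y_u-y_v)^2+\lambda\|y\|^2 .$$

A row query returns $A_{u,\cdot}$, a pair query returns $A_{uv}$, and an evaluation returns $y_v$ exactly. The objective lies in the unit ball $\mathcal F=\{y:M(y)\le1\}$ of the kernel. Other radii follow by scaling.

The simple regret is $\max_vy_v$ minus the best evaluated value. Let $r_T^*$ be the minimax expected simple regret over $\mathcal F$ among randomized adaptive algorithms that **know $A$** and make $T\ge1$ evaluations.

Let $b_{uv}=\mathbf 1_u-\mathbf 1_v$. The *leverage* of an edge relative to $B\succ0$ is

$$A_{uv}\,b_{uv}^\top B^{-1}b_{uv}=\max_{y\neq0}\frac{A_{uv}(y_u-y_v)^2}{B(y)} .$$

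Unless stated otherwise, $B=M$. Define $k(\rho)$ as the least codimension of a subspace on which

$$A_{uv}(y_u-y_v)^2\le\rho\,M(y)\qquad\text{for all }u,v.$$

Thus $k(\rho)=0$ exactly when all leverages are at most $\rho$. The posterior variance of a positive definite kernel $K$ after exact evaluation on $S$ is

$$\operatorname{Var}_K(v\mid S)=\max\{y_v^2:\ y_S=0,\ y^\top K^{-1}y\le1\}.\tag{1}$$

Since $A_{uv}\le1$, the subspace $\{y_S=0\}$ shows that

$$\max_v\operatorname{Var}_K(v\mid S)\le t\quad\Longrightarrow\quad k(4t)\le|S|.\tag{2}$$

Throughout, $\delta$ is an accuracy and $\alpha$ is a failure probability. The notation $\tilde O$ hides powers of $\log(n/(\lambda\delta\alpha))$. A *sample at rate $p$* contains each node, or each pair, independently with probability $\min(1,p)$. Our algorithms use polynomially many arithmetic operations and eigendecompositions.

## 4 Methodology

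Section 4.1 improves a known coarse approximation of a Laplacian using uniform rows. Section 4.2 iterates this step on an arbitrary graph, Section 4.3 selects the evaluations, and Section 4.4 states the guarantees. All proofs are in Appendix A.

### 4.1 Refining an Approximation from Uniform Rows

The natural estimator samples rows at rate $p$ and reweights the edges it sees. It multiplies the degree of every sampled node by about $1/(2p)$, so its spectral error is unbounded as $p\to0$.

We instead split the space of node functions in two. On one part the degree matrix is dominated by the coarse approximation, and additive estimates of the adjacency matrix suffice. The other part has low dimension, so only a few nodes can carry much of its energy. The edges at those nodes are postponed. They form a graph with a much smaller vertex cover, to which the same argument applies.

**Lemma 1 (Halving a vertex cover).** *Let $G$ be an unweighted graph with a known vertex cover $H$. Let $B\succ0$ be a known matrix with $L_G\preceq B$, relative to which all edges have leverage at most $\rho$. Let $\eta\in(0,1)$. From $O(1)$ row samples at rate $O(\sqrt\rho\,\eta^{-4}\log(n/\alpha))$ one can compute, with probability at least $1-\alpha$,*

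1. *a subgraph $G'$, given by a rule that produces each row of $G'$ from the same row of $G$;*
2. *a vertex cover $H'$ of $G'$ with $|H'|\le|H|/2$;*
3. *a symmetric matrix $\hat L$ with $-\eta B\preceq\hat L-(L_G-L_{G'})\preceq\eta B$.*

Repeating this on each binary digit of the weights gives the refinement step.

**Proposition 1 (Refinement).** *Let a graph with weights in $[0,1]$ have Laplacian $L\preceq B$, where $B\succeq\lambda I$ is known, and let its leverages relative to $B$ be at most $\rho$. Let $\eta\in(0,1)$. From row samples of total rate $\sqrt\rho\,\eta^{-4}\operatorname{polylog}(n/(\lambda\eta\alpha))$, or a pair sample at rate $O(\rho\,\eta^{-2}\log(n/\alpha))$, one can compute a symmetric $\hat L$ with $-\eta B\preceq\hat L-L\preceq\eta B$, with probability at least $1-\alpha$.*

### 4.2 Learning the Kernel of an Arbitrary Graph

We start with a regularizer so large that the graph hardly matters, and halve it repeatedly. An edge whose leverage grows too large has its weight halved as well. This requires no search for such edges, because the rule can be applied to an entry whenever that entry is read.

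**Algorithm 1 (Kernel learning).** The inputs are $\rho$ and $\delta$.

1. Put $\rho_1=12\rho/\delta$, $\eta=\delta/16$, $J=\lceil\log_2(n/\lambda)\rceil$ and $\mu_j=2^{J-j}\lambda$. Let $A^0=A$ and $B_0=2\mu_0I$.
2. For $j=0,\dots,J-1$:
   - Define $A^{j+1}_{uv}=A^j_{uv}/2$ if $A^j_{uv}\,b_{uv}^\top B_j^{-1}b_{uv}>\rho_1$, and $A^{j+1}_{uv}=A^j_{uv}$ otherwise.
   - Apply Proposition 1 to $A^{j+1}$ with reference $B_j$, leverage bound $4\rho_1$ and accuracy $\eta$, obtaining $\hat L$.
   - Set $B_{j+1}=\hat L+\mu_{j+1}I+\eta B_j$.
3. Return $\hat M=B_J/(1+\delta/2)$ and $\hat K=\hat M^{-1}$.

### 4.3 Optimization on the Learned Kernel

Call $S$ a *$\tau$-net* of a positive definite kernel $K$ if

$$\operatorname{Var}_K(v\mid S)\le2\tau\ \text{ for all }v,\qquad \operatorname{Var}_K(v\mid S\setminus\{v\})\ge\tau\ \text{ for all }v\in S .$$

Nets are produced by the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Part (c) below is an instance of the classical lower bound by disjoint bumps (Novak, 1988).

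**Lemma 2 (Nets).** *Let $K\succ0$ and $\tau>0$.*

*(a) A $\tau$-net can be found with $O(n\log(2+\|K\|/\tau))$ insertions and deletions.*

*(b) If $y_v^2\le(\tau/4)\,y^\top K^{-1}y$ for all $v$ on a subspace of codimension $k$, then every $\tau$-net has at most $2k$ nodes.*

*(c) If $K=(L+\lambda I)^{-1}$ has a $\tau$-net with at least $2T$ nodes, then $r_T^*\ge\sqrt\tau/4$.*

**Algorithm 2 (Optimization).** If $12T\ge n$, evaluate every node. Otherwise, for $\varepsilon=2^i/\sqrt n$ with $i=0,1,\dots$:

1. Run Algorithm 1 with $\rho=8\varepsilon^2$ and $\delta=1/2$.
2. Compute a $16\varepsilon^2$-net $S$ of $\hat K$.
3. If $|S|<12T$, evaluate $S$, evaluate a maximizer of the posterior mean $\hat K_{\cdot S}\hat K_{SS}^{-1}y_S$, and stop.

### 4.4 Theoretical Guarantees

**Theorem 1 (Kernel from uniform rows).** *Let $\rho\ge1/n$ and $\delta\in(0,1/2]$. On every graph with weights in $[0,1]$, Algorithm 1 can be run on a uniformly random set of $\tilde O(\delta^{-5}n\sqrt\rho)$ rows, or of $\tilde O(\delta^{-3}n^2\rho)$ pairs. With probability at least $1-\alpha$:*

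*(i) $(\lambda/2)I\preceq\hat M\preceq M$;*

*(ii) $\hat M(y)\ge(1-\delta)M(y)$ on a subspace of codimension at most $2k(\rho)$.*

*In particular, if all leverages are at most $\rho$, then $(1-\delta)M\preceq\hat M\preceq M$.*

Part (i) holds however poorly $\rho$ suits the graph. The learned kernel therefore never understates a posterior variance, and its unit ball contains $\mathcal F$.

**Corollary 1 (Spectral approximation).** *Let $\rho\ge1/n$ and $\delta\in(0,1/2]$. Suppose that every edge of a connected unweighted graph has effective resistance at most $\rho$. From $\tilde O(\delta^{-5}n\sqrt\rho)$ uniformly random rows one can compute $\hat L$ with $(1-\delta)L\preceq\hat L\preceq(1+\delta)L$, with probability at least $1-\alpha$.*

For example, $\tilde O(\sqrt n)$ rows suffice at fixed accuracy when the edge resistances are $O(1/n)$.

**Theorem 2 (Competing with the full graph).** *For every graph with weights in $[0,1]$ and every $T\ge1$, the following holds with probability at least $1-\alpha$. Algorithm 2 reads $\tilde O(n\,r_T^*)$ rows, and for every $y\in\mathcal F$ it attains simple regret at most $100\,r_T^*$ with at most $12T$ evaluations. The rows form an initial segment of a uniformly random ordering of the nodes. The same holds with $\tilde O\big((n\,r_T^*)^2\big)$ uniformly random pairs in place of rows.*

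For evaluations with noise variance $\sigma^2$, let

$$\gamma_T(K)=\max_S\tfrac12\log\det(I+\sigma^{-2}K_{SS})$$

be the information gain, where $S$ ranges over sequences of $T$ nodes.

**Corollary 2 (Noisy evaluations).** *Let $\Gamma\ge\max\{1,\gamma_T(K)\}$ be known, and let $T\ge4\Gamma$. From $\tilde O(\sqrt n+n\sigma\sqrt{\Gamma/T})$ uniformly random rows one can compute $\hat K\succeq K$ such that, with probability at least $1-\alpha$,*

$$\gamma_T(\hat K)\le2\gamma_T(K)+4\Gamma\log\Big(1+\frac{2T}{\lambda\sigma^2}\Big).$$

Standard frequentist bounds for kernel bandits depend on the kernel through the norm of the objective and the information gain (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Passing to $\hat K$ does not increase the first, and it replaces the bound $\Gamma$ on the second by $\Gamma$ times a logarithm.

## 5 Lower Bounds

**Theorem 3 (Adaptive queries).** *Let $s\ge2$ be an integer, let $\varepsilon=1/s$, and let $n\ge2s^2$. There is a distribution over unweighted $n$-node graphs and objectives $y\in\mathcal F$ with the following properties.*

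*(i) Every graph in its support has all leverages at most $16\varepsilon^2$ and satisfies $r_2^*\le4\varepsilon$.*

*(ii) Every randomized adaptive algorithm that makes at most $T$ evaluations, $Q_R$ row queries and $Q_E$ pair queries has simple regret $\varepsilon/\sqrt\lambda$ with probability at least*

$$1-16\left(\frac{T}{n\varepsilon^2}+\frac{Q_R}{n\varepsilon}+\frac{2Q_E}{n^2\varepsilon^2}\right).$$

*(iii) Let $\lambda<1$ and $n\varepsilon^2\ge64$. Every algorithm that uses at most $Q_R$ rows and $Q_E$ pairs, and returns $\hat M$ with $M/2\preceq\hat M\preceq M$ with probability at least $3/4$, satisfies*

$$\frac{Q_R}{n\varepsilon}+\frac{2Q_E}{n^2\varepsilon^2}\ge\frac1{32}.$$

By (i) and (iii), both rates in Theorem 1 are optimal in $n$ and $\rho$ up to logarithmic factors, for $\lambda<1$ and $1024/n\le\rho\le1$. By (i) and (ii), the same is true of Theorem 2 when $\lambda$ is below a small absolute constant and $2\le T\le cn\varepsilon^2$ for a small absolute $c$.

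Adaptive choice of rows therefore saves at most logarithmic factors in the worst case. Counted in matrix entries, rows cost $n^2\varepsilon$ and pairs cost $n^2\varepsilon^2$.

The evaluation term in (ii) is the cost of random search. Suppose that a maximizer of $y\in\mathcal F$ has degree at least $1/(2\varepsilon^2)$, as it does in this family. Its edges to nodes that are more than $2\varepsilon$ lower have total weight at most $1/(4\varepsilon^2)$. Hence at least $1/(4\varepsilon^2)$ nodes are $2\varepsilon$-optimal, and $O(n\varepsilon^2)$ random evaluations find one with constant probability. Below the two query thresholds, structural information thus improves on random search by at most a constant factor on this family.

## 6 Conclusion

For the regularized Laplacian kernel, the worst-case cost of not knowing the graph is $n\varepsilon$ rows or $n^2\varepsilon^2$ pairs, up to logarithmic factors and in the ranges stated above. Uniform queries attain both rates. The row bound comes from a vertex-sampling theorem for Laplacians, which applies to any task that needs a spectral approximation.

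The logarithmic factors are large, and $\hat M$ is a dense matrix that need not be a Laplacian, so we make no practical claim. Optimality is in the worst case, and adaptive rules may still help on particular graphs. Diffusion kernels and the normalized low-rank kernel of Hong et al. (2025) are not covered.

## Appendix A. Derivations

### (A) A sampling inequality

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_i\|\le R$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\nu$. Then

$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\nu+Rt/3}\Big).$$

**Lemma A.1.** *For each $i$ in a finite set, let $U_i,W_i$ be matrices with at most $n$ rows and the same number of columns. Suppose that*

$$\sum U_iU_i^\top\preceq aI,\quad \sum W_iW_i^\top\preceq bI,\quad \|U_i\|^2\le\theta a,\quad \|W_i\|^2\le\theta b .$$

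*Let $\eta\in(0,1]$, and let $\mathcal R$ be a sample at a rate $p\le1$ with $p\ge\min\{1,3\theta\eta^{-2}\log(2n/\alpha)\}$. With probability at least $1-\alpha$,*

$$\Big\|\frac1p\sum_{i\in\mathcal R}U_iW_i^\top-\sum_iU_iW_i^\top\Big\|\le\eta\sqrt{ab}.$$

*Proof.* The case $p=1$ is trivial. Otherwise take $Z_i=(\mathbb 1[i\in\mathcal R]/p-1)U_iW_i^\top$. Then $R=\theta\sqrt{ab}/p$ and $\nu=\theta ab/p$ are admissible, so the failure probability is at most $2n\exp(-3p\eta^2/(8\theta))\le\alpha$. ∎

In the scalar case, let $w$ be a sum of terms in $[0,\theta t]$. Taking $a=b=\max(w,t)$ shows that the sampled estimate, at rate $O(\theta\log(n/\alpha))$, satisfies

$$|\hat w-w|\le\tfrac14\max(w,t).\tag{3}$$

Below, each application is made conditionally on the earlier samples. There are polynomially many applications, so a union bound changes only the logarithms. We work on the event that all of them succeed.

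### (B) Proof of Lemma 1

If the sampling rate is at least $1$, read $G$ and return $\hat L=L_G$ with $G'$ and $H'$ empty. Otherwise put

$$\theta=\sqrt\rho<1,\qquad \kappa=1/\theta,\qquad z_v=B^{-1/2}\mathbf 1_v .$$

Every edge has $\|z_u-z_v\|\le\theta$. For a subgraph $G_i$ write

$$\Lambda_i=B^{-1/2}L_{G_i}B^{-1/2}=\sum_{uv\in G_i}(z_u-z_v)(z_u-z_v)^\top\preceq I .$$

We split $G$ into edge-disjoint subgraphs $G_0,G_2,G'$ and estimate $\Lambda_0$ and $\Lambda_2$ within $O(\eta)$ in operator norm. Rescaling $\eta$ then proves the lemma.

Each estimate uses a fresh sample. By symmetry of the adjacency matrix, one sample estimates a sum over the neighbors of $u$ for every $u$ at once.

**Step 1: nodes with few neighbors in the cover.** Let $h_u$ be the number of neighbors of $u$ in $H$. Estimate it by (3) with $t=\kappa$, and call $u$ *thin* if $\hat h_u\le2\kappa$. Thin nodes have $h_u\le3\kappa$, and all other nodes have $h_u>\kappa$.

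Let $G_0$ consist of the edges $uv$ with $u$ thin and $v\in H$. Assign each such edge to $u$, choosing the smaller index if both endpoints qualify. Let $U_u$ have columns $z_u-z_v$ over the edges assigned to $u$. This matrix is determined by row $u$, and

$$\|U_u\|^2\le3\kappa\theta^2=3\theta,\qquad \sum_uU_uU_u^\top=\Lambda_0 .$$

Lemma A.1 therefore estimates $\Lambda_0$ within $\eta$.

Let $G_1=G\setminus G_0$, with adjacency matrix $A_1$ and degrees $d_v$. Let $P$ be the set of non-thin nodes outside $H$. Let $H_1$ be the set of $v\in H$ for which more than $\kappa$ nodes $w\in H$ satisfy $\|z_w-z_v\|\le2\theta$. Both sets are known. Put $V_1=P\cup H_1$.

*All edges of $G_1$ lie inside $V_1$, and each has an endpoint in $H_1$.* To see this, take $uv\in G_1$ with $v\in H$. Then $u$ is not thin, so it has more than $\kappa$ neighbors $w\in H$. Each satisfies $\|z_w-z_v\|\le2\theta$, so $v\in H_1$. If $u\notin H$ then $u\in P$. If $u\in H$ then $u\in H_1$ by symmetry.

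A node $u\in P$ loses no edge to $G_0$, so $d_u>\kappa$.

**Step 2: the degree matrix is dominated off a small subspace.** Estimate $d_v$ by (3) with $t=\kappa$. Put $m_v=2(\hat d_v+\kappa)$ for $v\in V_1$ and $m_v=0$ elsewhere. Then

$$d_v+\kappa\le m_v\le3(d_v+\kappa)\qquad(v\in V_1).$$

We claim that

$$\sum_vm_vy_v^2\le24\,B(y)\quad\text{on a subspace of codimension at most }25\theta|H|.\tag{4}$$

For $v\in V_1$ let $w_v=d_v+\kappa\,\mathbb 1[v\in H_1]$. Then $w_v\ge\kappa$ and $m_v\le6w_v$. The matrix on $V_1$ with entries $(A_1)_{uv}/\sqrt{w_uw_v}$ has squared Frobenius norm at most

$$2\sum_{v\in H_1}\frac{d_v}{w_v\kappa}\le2\theta|H| .$$

It thus has at most $8\theta|H|$ eigenvalues above $1/2$. On a subspace of at most that codimension,

$$\frac12\sum_{v\in V_1}w_vy_v^2\le\sum_{v\in V_1}w_vy_v^2-y^\top A_1y=L_{G_1}(y)+\kappa\sum_{v\in H_1}y_v^2.\tag{5}$$

To bound the last term, choose a maximal set $Z\subseteq H_1$ whose vectors $z_v$ are at pairwise distance greater than $4\theta$. The balls of radius $2\theta$ around them are disjoint, and each contains the vectors of more than $\kappa$ nodes of $H$. Hence $|Z|\le\theta|H|$.

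By maximality, each $v\in H_1$ has some $\pi(v)\in Z$ with $\|z_v-z_{\pi(v)}\|\le4\theta$. The quadratic form $\kappa\sum_{v\in H_1}(y_v-y_{\pi(v)})^2$ has trace at most $16\theta|H|$ relative to $B$. It is therefore at most $B(y)$ on a subspace of codimension at most $16\theta|H|$.

Imposing also $y_Z=0$ gives $\kappa\sum_{v\in H_1}y_v^2\le B(y)$ in codimension at most $17\theta|H|$. Together with (5), $L_{G_1}\preceq B$ and $m_v\le6w_v$, this proves (4).

Let $\Pi$ be the orthogonal projector onto the eigenvectors of the known matrix $\sum_vm_vz_vz_v^\top$ with eigenvalue above $24$. Put $x_v=\Pi z_v$ and $\xi_v=z_v-x_v$. By (4) and the Courant–Fischer theorem,

$$\operatorname{rank}\Pi\le25\theta|H|,\qquad\sum_vm_v\xi_v\xi_v^\top\preceq24I.\tag{6}$$

**Step 3: the new cover.** Let

$$\omega_v=\sum_{u:\,uv\in G_1}\|x_u-x_v\|^2 .$$

Each term is at most $\theta^2$, and $\sum_v\omega_v=2\operatorname{tr}(\Pi\Lambda_1\Pi)\le50\theta|H|$. Estimate $\omega_v$ by (3) with $t=100\theta$, and put $H'=\{v:\hat\omega_v>150\theta\}$.

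Nodes in $H'$ have $\omega_v>100\theta$, so $|H'|\le|H|/2$. Nodes outside $H'$ have $\omega_v\le200\theta$.

Let $G'$ consist of the edges of $G_1$ that meet $H'$. Let $G_2=G_1\setminus G'$, with adjacency matrix $A_2$. A row of any of these subgraphs is determined by the same row of $G$ and the known sets.

**Step 4: the terms that can be sampled directly.** Now let $U_v$ and $W_v$ have columns $x_u-x_v$ and $\xi_u$ respectively, indexed by the neighbors $u$ of $v$ in $G_2$. Both are determined by row $v$. The two endpoints of an edge together contribute

$$(x_u-x_v)\xi_u^\top+(x_v-x_u)\xi_v^\top=(x_u-x_v)(\xi_u-\xi_v)^\top$$

to $\sum_vU_vW_v^\top$. Expanding $z=x+\xi$ therefore gives

$$\Lambda_2=\sum_v\Big(\tfrac12U_vU_v^\top+U_vW_v^\top+W_vU_v^\top+W_vW_v^\top\Big)-\sum_{u,v}(A_2)_{uv}\,\xi_u\xi_v^\top.\tag{7}$$

We have $\sum_vU_vU_v^\top=2\Pi\Lambda_2\Pi\preceq2I$. Also $\|U_v\|^2\le200\theta$, since $U_v$ is empty for $v\in H'$.

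On $V_1$ we have $m_u\ge d_u$ and $m_u\ge\kappa$. With (6), these give

$$\sum_vW_vW_v^\top\preceq24I,\qquad \|W_v\|^2\le\Big\|\sum_{u\in V_1}\xi_u\xi_u^\top\Big\|\le24\theta .$$

Lemma A.1 thus estimates the first sum in (7) within $O(\eta)$.

**Step 5: the adjacency term.** The last sum in (7) equals $Y^\top NY$. Here $N_{uv}=(A_2)_{uv}/\sqrt{m_um_v}$ on $V_1$, and the known matrix $Y$ has rows $\sqrt{m_v}\,\xi_v^\top$. By (6), $\|Y\|^2\le24$, so it suffices to estimate $N$ within $O(\eta)$.

Since $m_v\ge\max(d_v,\kappa)$, we have $\|N\|\le1$ and $N_{uv}^2\le\theta^2$, and the columns $N_v$ satisfy $\|N_v\|^2\le\theta$. Column $N_v$ is determined by row $v$.

From one sample $\mathcal R$ form $\hat\Sigma=p^{-1}\sum_{v\in\mathcal R}N_vN_v^\top$. Lemma A.1 with accuracy $\eta^2$ gives $\|\hat\Sigma-N^2\|\le\eta^2$. Inequality (3) with $t=\theta$ gives $\hat\Sigma_{uu}\le2\theta$ for all $u$.

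Let $\Psi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $\eta^2$. Then

$$\|N(I-\Psi)\|^2\le2\eta^2,\qquad\|\Psi\mathbf 1_v\|^2=\Psi_{vv}\le\hat\Sigma_{vv}/\eta^2\le2\theta/\eta^2 .$$

Apply Lemma A.1, with a fresh sample, to

$$N\Psi=\sum_vN_v(\Psi\mathbf 1_v)^\top,$$

taking $a=b=1$ and $2\theta/\eta^2$ in place of $\theta$. At rate $O(\theta\eta^{-4}\log(n/\alpha))$ this estimates $N\Psi$ within $\eta$, and hence $N$ within $3\eta$.

Finally, add the estimates of $\Lambda_0$ and $\Lambda_2$, symmetrize, and multiply by $B^{1/2}$ on both sides. ∎

### (C) Proof of Proposition 1

For pairs, apply Lemma A.1 to the vectors $U_{uv}=W_{uv}=\sqrt{A_{uv}}\,B^{-1/2}b_{uv}$.

For rows, let $i_0=\lceil\log_2(2n/(\eta\lambda))\rceil$. Expand the weights in binary as

$$A=\sum_{i=0}^{i_0}2^{-i}A^{(i)}+A^{\mathrm{rem}},$$

where each $A^{(i)}$ is an unweighted graph and the entries of $A^{\mathrm{rem}}$ lie in $[0,2^{-i_0})$. The Laplacian of the remainder is at most $n2^{-i_0}I\preceq(\eta/2)B$.

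Since $2^{-i}A^{(i)}\le A$ entrywise, the graph $A^{(i)}$ satisfies the hypotheses of Lemma 1 with reference $2^iB$, and so does each of its subgraphs. Start with $H=\mathcal V$ and apply the lemma $\ell=\lfloor\log_2n\rfloor+1$ times, each time to the subgraph left by the previous application. The cover is then empty, so the estimates add up to an estimate of the whole layer.

Use accuracy $\eta/(2\ell(i_0+1))$ in every application, multiply layer $i$ by $2^{-i}$, and sum. The total error, including the remainder, lies between $-\eta B$ and $\eta B$. ∎

### (D) Proofs of Theorem 1 and Corollary 1

Let $M_j$ be the Laplacian of $A^j$ plus $\mu_jI$, and let $\ell^j_e$ be the leverage of edge $e$ of $A^j$ relative to $M_j$. By construction,

$$M_j/2\preceq M_{j+1}\preceq M_j,\qquad \lambda I\preceq M_J\preceq M .$$

**Invariants.** We show by induction that

$$M_j\preceq B_j\preceq2M_j\qquad\text{and}\qquad\ell_e^j\le4\rho_1\ \text{ for all }e.$$

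For $j=0$ this follows from $L\preceq nI\preceq\mu_0I$ and $\ell^0_e\le2/n$.

Assume it for $j$. The leverage tested by the algorithm lies in $[\ell_e^j/2,\ell_e^j]$, so there are two cases:

- If $e$ is halved, then $\ell_e^j>\rho_1$ and $\ell_e^j/2\le\ell_e^{j+1}\le\ell_e^j$.
- If $e$ is not halved, then $\ell_e^j\le2\rho_1$ and $\ell_e^j\le\ell_e^{j+1}\le2\ell_e^j$.

In both cases $\ell_e^{j+1}\le4\rho_1$. The two cases also show that an edge that has ever been halved has leverage at least $\rho_1/2$ in all later rounds.

The Laplacian of $A^{j+1}$ is at most $B_j$, and its leverages relative to $B_j$ are at most $\ell_e^j\le4\rho_1$. Each entry of $A^{j+1}$ is a known function of the same entry of $A$. Proposition 1 therefore applies. Since $B_j\preceq4M_{j+1}$, it gives

$$M_{j+1}\preceq B_{j+1}\preceq M_{j+1}+2\eta B_j\preceq(1+\delta/2)M_{j+1}.$$

This closes the induction. It also shows that

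$$(1-\delta/2)M_J\preceq\hat M\preceq M_J,\tag{8}$$

which proves (i).

**The effect of the halved edges.** Let $F$ be the set of edges that were ever halved. Let $\mathcal U$ be a subspace of codimension $k=k(\rho)$ as in the definition of $k(\rho)$. We have

$$0\preceq M-M_J\preceq\sum_{e\in F}A_eb_eb_e^\top .$$

On $\mathcal U$ with the inner product $M$, each summand has trace at most $\rho$. The number $k'$ of eigenvalues of $M-M_J$ above $\delta/2$ on this space therefore satisfies

$$k'\le2\rho|F|/\delta .$$

Let $\mathcal U'\subseteq\mathcal U$ be spanned by the other eigenvectors. It has codimension $k+k'$ in $\mathbb R^n$, and $M_J(y)\ge(1-\delta/2)M(y)$ on it.

Split each leverage $\ell_e^J$ into its contributions from $\mathcal U'$ and from the $M_J$-orthogonal complement of $\mathcal U'$. The first contribution is at most $\rho/(1-\delta/2)\le2\rho$. The second contributions sum over all edges to at most $k+k'$, because the Laplacian of $A^J$ is at most $M_J$. Every $e\in F$ has $\ell_e^J\ge\rho_1/2=6\rho/\delta$, so

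$$|F|\Big(\frac{6\rho}\delta-2\rho\Big)\le k+k'\le k+\frac{2\rho|F|}\delta .$$

Hence $2\rho|F|/\delta\le k$, and so $k'\le k$. With (8), this proves (ii) on $\mathcal U'$.

**The queries.** The number of samples and their rates are fixed in advance. Their total rate is $\tilde O(\delta^{-9/2}\sqrt\rho)$ for rows and $\tilde O(\delta^{-3}\rho)$ for pairs. By a Chernoff bound, their union has at most the size stated in the theorem, except with probability $\alpha/2$. If that size exceeds the number of rows or pairs, all of them are read.

To run the algorithm on a given uniformly random set of that size, draw the samples first and then relabel their union by a uniformly random injection into the given set. By symmetry, this preserves their joint distribution. ∎

**Corollary 1.** Take $\lambda=\delta/n^2$. Regularization does not increase leverages, so $k(\rho)=0$. The smallest nonzero Laplacian eigenvalue of a connected unweighted graph is at least $1/n^2$. For $y\perp\mathbf 1$ we therefore have

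$$(1-\delta)L(y)\le\hat M(y)\le M(y)\le(1+\delta)L(y).$$

Let $\hat L$ be the compression of $\hat M$ to $\mathbf 1^\perp$. ∎

### (E) Proof of Lemma 2

For a subspace $\mathcal U$ with basis matrix $O$, define

$$K_{\mathcal U}=O(O^\top K^{-1}O)^{-1}O^\top .$$

The matrix $K^{-1/2}K_{\mathcal U}K^{-1/2}$ is an orthogonal projector of rank $\dim\mathcal U$. Consequently

$$0\preceq K_{\mathcal U}\preceq K,\qquad\operatorname{rank}(K-K_{\mathcal U})=\operatorname{codim}\mathcal U,\tag{9}$$

and $(K_{\mathcal U})_{vv}=\max\{y_v^2:y\in\mathcal U,\ y^\top K^{-1}y\le1\}$.

**(a)** Start from $S=\varnothing$. Insert $v$ if $\operatorname{Var}_K(v\mid S)>2\tau$, and delete $v\in S$ if $\operatorname{Var}_K(v\mid S\setminus\{v\})<\tau$. Each move increases

$$\log\det K_{SS}-|S|\log(\sqrt2\,\tau)$$

by more than $\frac12\log2$. This quantity starts at $0$ and is at most $n\log(2+\|K\|/\tau)$. When no move remains, $S$ is a net.

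**(b)** Let $\mathcal U$ be the given subspace, and let $S$ be a net with $|S|>k$. By (9), there is a matrix $X$ with $|S|-k$ orthonormal columns in the kernel of $(K-K_{\mathcal U})_{SS}$. Then

$$\operatorname{tr}(X^\top K_{SS}X)\le\operatorname{tr}(K_{\mathcal U})_{SS}\le|S|\tau/4 .$$

Also $(K_{SS}^{-1})_{vv}=1/\operatorname{Var}_K(v\mid S\setminus\{v\})\le1/\tau$, so $\operatorname{tr}(X^\top K_{SS}^{-1}X)\le|S|/\tau$. By Cauchy–Schwarz,

$$(|S|-k)^2=(\operatorname{tr}X^\top X)^2\le|S|^2/4,$$

which gives $|S|\le2k$.

**(c)** Suppose that $\mathcal F$ contains $q$ nonnegative functions with disjoint supports, each with maximum at least $h$. On the zero function, an algorithm meets at most $T$ of the supports. On a uniformly chosen one of the $q$ functions, it therefore sees only zeros with probability at least $1-T/q$. Hence

$$r_T^*\ge(1-T/q)\,h.\tag{10}$$

For $v\in S$, let $h_v$ minimize $M(\cdot)$ among functions equal to $1$ at $v$ and to $0$ on $S\setminus\{v\}$. By (1), $M(h_v)\le1/\tau$.

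Minimizers with prescribed values on $S$ are unique and depend linearly on those values. Clipping a function to $[0,1]$ does not increase $M(\cdot)$. It follows that $h_v\ge0$ and $\sum_{v\in S}h_v\le1$.

The functions $\sqrt\tau\,(h_v-\frac12)_+$ therefore have disjoint supports and maximum $\sqrt\tau/2$. They lie in $\mathcal F$, because $t\mapsto(t-\frac12)_+$ is $1$-Lipschitz and fixes $0$. Apply (10) with $q=|S|\ge2T$. ∎

### (F) Proof of Theorem 2

Assume $12T<n$, since otherwise the regret is zero and no structural query is made. Applying (10) to the functions $\mathbf 1_v/\sqrt n\in\mathcal F$ gives $r_T^*\ge11/(12\sqrt n)$. Also $r_T^*\le2/\sqrt\lambda$, since $|y_v|\le1/\sqrt\lambda$ on $\mathcal F$.

The first stage with $\varepsilon>4r_T^*$ therefore has $\varepsilon\le8r_T^*$ and index $O(\log(n/\lambda))$. Let all stages use initial segments of one uniformly random ordering of the rows, or of the pairs. By a union bound, the conclusions of Theorem 1 hold at all stages up to this one.

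**The algorithm stops by this stage.** Let $S^*$ be an $\varepsilon^2$-net of $K$. Lemma 2(c) gives $|S^*|<2T$, and (2) gives $k(8\varepsilon^2)\le|S^*|$. Intersect the subspace of Theorem 1(ii) with $\{y_{S^*}=0\}$. The intersection has codimension at most $3|S^*|$, and on it

$$y_v^2\le2\varepsilon^2M(y)\le4\varepsilon^2\hat M(y)\qquad\text{for all }v .$$

By Lemma 2(b), every $16\varepsilon^2$-net of $\hat K$ has at most $6|S^*|<12T$ nodes. The algorithm thus stops at some $\varepsilon\le8r_T^*$, and the query bounds follow from Theorem 1.

**The regret at the stopping stage.** Let $y\in\mathcal F$, and let $\hat y$ be the posterior mean. Theorem 1(i) gives $\hat M(y)\le1$. The difference $y-\hat y$ is the $\hat M$-orthogonal projection of $y$ onto the functions that vanish on $S$, so $\hat M(y-\hat y)\le1$.

By (1), $|y_v-\hat y_v|\le\sqrt{32}\,\varepsilon$ for all $v$. A maximizer of $\hat y$ therefore has regret at most $2\sqrt{32}\,\varepsilon\le100\,r_T^*$. The number of evaluations is at most $|S|+1\le12T$. ∎

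### (G) Proof of Corollary 2

Put $k_0=\lceil3\Gamma\rceil\le4\Gamma$, $t=\lfloor T/k_0\rfloor$ and $\tau=\sigma^2/t\le8\sigma^2\Gamma/T$.

Suppose that a $\tau$-net of $K$ had at least $k_0$ nodes. Evaluate $k_0$ of them $t$ times each, which amounts to one observation of each with noise variance $\tau$. Each of these nodes has conditional variance at least $\tau$ given the earlier observations. By the chain rule, $\gamma_T(K)\ge\frac12k_0\log2>\Gamma$, a contradiction.

By (2), we therefore have $k(\rho)\le4\Gamma$ for $\rho=\max\{1/n,\,64\sigma^2\Gamma/T\}$. Apply Theorem 1 with this $\rho$ and $\delta=1/2$. Part (i) gives $K\preceq\hat K\preceq(2/\lambda)I$.

On the subspace $\mathcal U'$ of part (ii) we have $\hat K_{\mathcal U'}\preceq2K_{\mathcal U'}\preceq2K$. By (9),

$$\hat K\preceq2K+E,\qquad 0\preceq E\preceq(2/\lambda)I,\qquad\operatorname{rank}E\le8\Gamma .$$

For a sequence $S$ of $T$ nodes, $E_{SS}$ has rank at most $8\Gamma$ and norm at most $2T/\lambda$. The claim follows because $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive semidefinite matrices. ∎

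### (H) Proof of Theorem 3

**Construction.** Let $q=\lfloor n/(2s^2)\rfloor\ge n\varepsilon^2/4$. Partition the nodes into cliques $C_1,\dots,C_q$ of size $s^2$ and a clique $C_0$ of size $a=n-qs^2\ge n/2$. The partition may be known to the algorithm.

For each $i\ge1$, independently choose uniformly random $s$-element sets $X_i\subseteq C_i$ and $Y_i\subseteq C_0$. In *instance $j$*, add all edges between $X_i$ and $Y_i$ for every $i\ne j$, and let

$$y=\frac{\varepsilon}{\sqrt\lambda}\,\mathbf 1_{C_j}.$$

Then $M(y)=1$. The hard distribution takes $j$ uniform on $\{1,\dots,q\}$. For the analysis only, *instance $0$* has all $q$ sets of connecting edges and $y=0$.

**(i)** Let $f$ be any function on the nodes. Effective resistances within each clique are at most $2\varepsilon^2$, so $f$ varies by at most $\sqrt2\,\varepsilon\sqrt{L(f)}$ there.

For $i\ne j$, Jensen's inequality over the $s^2$ connecting edges shows that the averages of $f$ on $X_i$ and $Y_i$ differ by at most $\varepsilon\sqrt{L(f)}$. Hence

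$$|f_u-f_v|\le(2\sqrt2+1)\,\varepsilon\sqrt{L(f)}\le4\varepsilon\sqrt{M(f)}\qquad(u\in C_i,\ v\in C_0).$$

All leverages are therefore at most $16\varepsilon^2$. Evaluating one node of $C_0$ and one node of $C_j$ gives regret at most $4\varepsilon$ on all of $\mathcal F$.

**(ii)** Fix the algorithm's random seed, and enforce its budgets on every instance. Charge each query to the indices $i\ge1$ as follows.

| Query | Charge |
|---|---|
| Evaluation in $C_i$ | $1$ to index $i$ |
| Row in $C_i$ | $\varepsilon$ to index $i$ |
| Row in $C_0$ | $s/a$ to every index |
| Pair between $C_i$ and $C_0$ | $1/a$ to index $i$ |

All other queries are free. Since $qs/a\le\varepsilon$, the total charge of any run is at most

$$c=T+\varepsilon Q_R+2Q_E/n .$$

Fix $j$ and condition on $(X_i,Y_i)_{i\ne j}$. The run on instance $j$ is then fixed, and does not depend on $(X_j,Y_j)$. Suppose that it evaluates a node of $C_j$. Consider the first query after which the charge to $j$ exceeds $1/2$. The earlier queries charge at most $1/2$ to $j$ in total, and none of them is an evaluation in $C_j$.

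An earlier query has different answers in instances $0$ and $j$ only if it is a row in $X_j\cup Y_j$ or a pair between $X_j$ and $Y_j$. The probability of this equals its charge to $j$. With probability at least $1/2$, the run on instance $0$ therefore issues the same queries up to and including the one under consideration. Thus

$$\Pr\nolimits_j(\text{an evaluation lies in }C_j)\le2\Pr\nolimits_0(\text{the charge to }j\text{ exceeds }1/2).$$

In any run, at most $2c$ indices have charge above $1/2$. Averaging over $j$ and the seed, the probability of an evaluation in $C_j$ is at most

$$\frac{4c}{q}\le\frac{16c}{n\varepsilon^2}.$$

Without such an evaluation, the regret is $\varepsilon/\sqrt\lambda$. This proves (ii).

**(iii)** In instance $j$ we have $M(\mathbf 1_{C_j})=\lambda s^2$, while $M(\mathbf 1_{C_i})=(1+\lambda)s^2$ for every other $i\ge1$. If $M/2\preceq\hat M\preceq M$ and $\lambda<1$, then $j$ is the unique minimizer of $\hat M(\mathbf 1_{C_i})$ over $i\ge1$. One evaluation then attains regret zero. Applying (ii) with $T=1$ and $n\varepsilon^2\ge64$ gives

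$$\frac34\le\frac14+16\Big(\frac{Q_R}{n\varepsilon}+\frac{2Q_E}{n^2\varepsilon^2}\Big),$$

which is the claim. ∎
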